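# The Detection Radius of the Kernel Test with Minimum-distance Smoothing Factor

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cao & Lugosi [*Scand. J. Statist.* 32 (2005) 599] test goodness of fit by minimizing the $L_1$ distance between a kernel estimate and a hypothesized density, over both the density and the smoothing factor. We ask how far from the null hypothesis, in Kolmogorov distance, a density can be and still be accepted. For smooth simple hypotheses and translation/scale classes, this radius is reduced to a deterministic deconvolution problem and is shown to decrease more slowly than every power of the sample size $n$. A necessary and sufficient condition for consistency is also obtained. Exact asymptotics are found for logistic, Student, stable and normal hypotheses. With the Epanechnikov kernel the radius has order $1/\log n$ for the standard normal density and $1/(\log n)^2$ for normality, against $n^{-1/2}$ for the Kolmogorov–Smirnov test.

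Key words: bandwidth, consistency, deconvolution, goodness-of-fit test, kernel density estimator, separation rate

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $\mathcal H_0$ state that $f$ belongs to a class $\mathcal F$. For a kernel $K$, write $K_h=h^{-1}K(\cdot/h)$ and $f_{n,h}=\mu_n*K_h$, where $\mu_n$ is the empirical measure. Cao & Lugosi (2005, section 3) proposed choosing the smoothing factor that brings the estimate closest to $\mathcal F$. The resulting statistic is

$$T_n=\inf_{h>0}\,\inf_{g\in\mathcal F}\int|f_{n,h}-g| .$$

The hypothesis is rejected when $T_n>c_\alpha$, where $c_\alpha$ is the smallest constant giving level $\alpha\in(0,1)$.

An alternative can profit from this minimization. If $f*K_h$ is nearly a member of $\mathcal F$ for a fairly large $h$, then $f_{n,h}$ has little bias and little variance as an estimate of that member. A sample from $f$ then fits the hypothesis better than a sample from the null does. How far from $\mathcal F$ can such an $f$ be?

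For a finite signed measure or integrable function $u$, let $\|u\|_1$ be the total variation norm, and put

$$\|u\|_*=\sup_x|u((-\infty,x])|,\qquad \Delta(u)=\inf_{g\in\mathcal F}\|u-g\|_* .$$

We study the *detection radius*

$$R_n=\sup\{\Delta(f):\ \mathbb P_f[\mathcal H_0\text{ is rejected}]\le 1/2\},$$

where $f$ ranges over all densities. For the Kolmogorov–Smirnov statistic $\Delta(\mu_n)$ the radius is $O(n^{-1/2})$. We show that for $T_n$ it is never polynomially small when the null density is regular in the sense of section 2. With the Epanechnikov kernel, for example,

$$R_n\sim\frac{0.61}{\log n}\quad\text{for the standard normal density},\qquad R_n\sim\frac{0.19}{(\log n)^2}\quad\text{for the normal class},$$

where the constants are rounded. There are alternatives at these distances against which the power tends to zero. As $\|u\|_*\le\|u\|_1$, they are at least as far from $\mathcal F$ in $L_1$.

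Cao & Lugosi (2005) proved that $T_n$ is concentrated, and that the test is consistent for totally bounded classes when $h$ is suitably restricted. They left open when their tests attain minimax rates. Over smoothness classes these rates are polynomial; see Ingster (1987), Balakrishnan & Wasserman (2019) and Chhor & Carpentier (2021). Adaptive tests, such as those of Fromont & Laurent (2006) and Li & Yuan (2024), look for the smoothing level least favourable to the null, which is the opposite of what $T_n$ does. Every test has little local power in most directions (Janssen, 2000), but the alternatives found here are easy for classical tests. We know of no earlier determination of a separation rate for $T_n$.

In the normal case the closest work concerns stability in Cramér's theorem, a subject begun by Sapogov (1951) and reviewed by Bobkov *et al.* (2016). If a convolution is within $\epsilon$ of a normal law, its non-degenerate factors are within $O((\log(1/\epsilon))^{-1/2})$ of normal laws, and this order is sharp in general (Maloshevskii, 1968). Here one factor has a prescribed shape. That changes the order, and we also obtain the constant.

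Section 2 relates consistency and the radius to the error with which the null density can be deconvolved by $K_h$. Section 3 evaluates that error. Section 4 treats particular hypotheses and restricted ranges of $h$, and section 5 lists the constants for common kernels.

## 2. General results

Throughout, $K$ is a density with mean zero, supported in $[-1,1]$ and made up of finitely many polynomial pieces. Let $Y$ have density $K$, cumulants $\kappa_j$ and moment generating function $M(z)=\mathbb E\,e^{zY}$. Taking real parts shows that

$$|M(z)|\ge e^{-|\operatorname{Re}z|}\cos 1\qquad\text{if }|\operatorname{Im}z|\le1. \tag{1}$$

The Fourier transform is $\hat u(t)=\int e^{itx}u(dx)$, and $\varphi$ is the standard normal density. The letters $c,C$ denote positive constants that may change from line to line.

We call a density $f_0$ *regular* if it is positive and infinitely differentiable, has a finite absolute moment of some order greater than 1, and satisfies

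$$\int|f_0^{(j)}/f_0|^pf_0<\infty\qquad\text{for all }j,p\ge1 .$$

Then each $f_0^{(j)}$ is bounded, and $(1+|x|)f_0^{(j)}$ and $\sqrt{f_0}$ are integrable. Normal, logistic and Gumbel densities are regular, as are finite normal mixtures.

The class $\mathcal F$ is either $\{f_0\}$ or the translation/scale class of $f_0$, with $f_0$ regular. Its tangent space is $V=\{0\}$ in the first case and $V=\operatorname{span}\{f_0',(xf_0)'\}$ in the second. We put $r=2$, except when $\mathcal F$ is the class of all normal densities. For that class we take $f_0=\varphi$ and let $r$ be the least $j\ge3$ with $\kappa_j\ne0$. Define

$$\beta=\frac r{2r+1},\qquad D=\frac{|\kappa_r|}{r!}\inf_{v\in V}\|f_0^{(r)}-v\|_* .$$

The constant $D$ is positive. Indeed, if $f_0''\in V$, then one integration shows that $f_0'/f_0$ is affine, so $\mathcal F$ is the normal class. For that class $V=\operatorname{span}\{\varphi',\varphi''\}$, which does not contain $\varphi^{(r)}$.

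The *deconvolution defect* and its inverse are

$$\delta(h)=\inf_\mu\|\mu*K_h-f_0\|_1,\qquad H(\epsilon)=\sup\{h>0:\delta(h)<\epsilon\},$$

where $\mu$ ranges over probability measures. Smoothing $\mu$ slightly shows that the infimum may equally be taken over densities.

**Theorem 1**
*There are positive constants $c_1,c_2,c_3$, depending only on $\mathcal F$, $K$ and $\alpha$, with the following properties.*

(a) *If $\delta(h)=0$ for some $h$, there is a fixed density $p\notin\mathcal F$ such that, for large $n$,*
$$\mathbb P_p[\mathcal H_0\textit{ is rejected}]\le\exp(-c_3n^{1/(2r+1)}). \tag{2}$$

(b) *If $\delta(h)>0$ for all $h$, then $H(\epsilon)\to0$ and $H(\epsilon)=\epsilon^{o(1)}$ as $\epsilon\to0$. There are densities $p=p_n$ that satisfy* (2) *for large $n$ and have*
$$\Delta(p_n)\sim D\,H(c_1n^{-\beta})^r .$$
*Conversely, let $H_n=H(c_2n^{-\beta})$ and $\eta>0$. For large $n$, every density $f$ with $\Delta(f)\ge(1+\eta)DH_n^r$ satisfies*
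$$\mathbb P_f[\mathcal H_0\textit{ is accepted}]\le2\exp(-n\eta^2D^2H_n^{2r}/2).$$

No smoothness or tail condition is placed on $f$. In our applications $H$ is slowly varying, so $c_1$, $c_2$ and $\alpha$ do not affect the leading term. The following is an immediate consequence.

**Corollary 1**
*The test is consistent against every density outside $\mathcal F$ if and only if $\delta(h)>0$ for all $h$. In that case*
$$(D-o(1))H(c_1n^{-\beta})^r\le R_n\le(D+o(1))H(c_2n^{-\beta})^r .$$
*In every case, $n^\gamma R_n\to\infty$ for all $\gamma>0$.*

The proof of the theorem rests on four lemmas and three published inequalities. The first inequality is that of Massart (1990):

$$\mathbb P_f[\|\mu_n-f\|_*\ge t]\le2e^{-2nt^2}. \tag{3}$$

The second (Devroye, 1991) holds for fixed $h$ and $g$ and for either sign:

$$\mathbb P_f\big[\pm(\|f_{n,h}-g\|_1-\mathbb E_f\|f_{n,h}-g\|_1)\ge t\big]\le e^{-nt^2/2}. \tag{4}$$

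The third is Esseen's inequality (Petrov, 1975, chapter V). If $\mu$ is a probability measure and $q$ is a continuous integrable function with $\int q=1$, then for all $T>0$,

$$\|\mu-q\|_*\le C\int_{-T}^T\frac{|\hat\mu(t)-\hat q(t)|}{|t|}\,dt+\frac{C\sup|q|}T . \tag{5}$$

We begin with a formal deconvolution of $f_0$. Write $1/M(z)=\sum_je_jz^j$ near zero. For a fixed $J\ge r$, let

$$q_h=\sum_{j=0}^Je_j(-h)^jf_0^{(j)} .$$

**Lemma 1**

(i) *As $h\to0$, both $\|q_h*K_h-f_0\|_1$ and $\delta(h)$ are $O(h^{J+1})$.*

(ii) *As $h\to0$, $\Delta(q_h)\sim Dh^r$ and $\Delta(f_0*K_h)\sim Dh^r$. Moreover, $\|f_0*K_h-g_h\|_1=O(h^r)$ for some $g_h\in\mathcal F$ with $\int\sqrt{g_h}=O(1)$.*

(iii) *For all $h>0$, $\Delta(f_0*K_h)\ge c\min(h,1)^r$.*

*Proof.* (i) If $u$ is $f_0$ or one of its derivatives, Taylor's formula gives

$$u*K_h=\sum_{j\le J}\frac{\mathbb EY^j}{j!}(-h)^ju^{(j)}+O(h^{J+1})\qquad\text{in }L_1 .$$

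Multiplying the series of $M$ and $1/M$ proves the first claim.

Next write $q_h=f_0(1+w)$. The negative part of $q_h$ is at most $f_0|w|^{J+1}$, whose integral is $O(h^{J+1})$ by regularity. Since $\int q_h=1$, the density $q_h^+/\int q_h^+$ is within $2\int q_h^-$ of $q_h$ in $L_1$. This bounds $\delta(h)$.

(ii) We first note that if $u_t=f_0+tw+o(t)$ in $L_1$ as $t\downarrow0$, then

$$\Delta(u_t)=t\inf_{v\in V}\|w-v\|_*+o(t). \tag{6}$$

This is clear for a simple hypothesis. A translation/scale class is parametrized continuously differentiably in $L_1$, and the derivative at $f_0$ is injective with range $V$. The parameters of near-minimizers in $\Delta(u_t)$ converge to those of $f_0$, because their quartiles converge. By injectivity they differ from those of $f_0$ by $O(t)$, and linearization gives (6).

If $r=2$, then $f_0*K_h$ and $q_h$ equal $f_0\pm\frac12\kappa_2h^2f_0''+O(h^3)$. Apply (6) and take $g_h=f_0$.

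For the normal class,

$$M(z)^{\pm1}=e^{\pm\kappa_2z^2/2}\pm\kappa_rz^r/r!+O(z^{r+1}).$$

By the heat equation, the $N(0,1\pm\kappa_2h^2)$ density $g_h^\pm$ has the expansion $\sum_j(\pm\kappa_2h^2/2)^j\varphi^{(2j)}/j!$ in $L_1$ to every order. Hence $f_0*K_h$ and $q_h$ equal

$$g_h^\pm\pm\kappa_r(-h)^r\varphi^{(r)}/r!+O(h^{r+1}).$$

Rescale $g_h^\pm$ to $\varphi$, which does not change $\Delta$, and apply (6). Take $g_h=g_h^+$.

(iii) The function $h\mapsto\Delta(f_0*K_h)$ is continuous. By convergence of types, a density with $\Delta=0$ belongs to $\mathcal F$. As $h\to\infty$, the function tends to $\Delta(K)>0$ for a translation/scale class, and has lower limit at least $1/2$ for a simple hypothesis. In view of (ii), it remains to exclude $f_0*K_h\in\mathcal F$.

Suppose that $X+hY$ has the law of $m+\sigma X$, where $X$ has density $f_0$ and is independent of $Y$. If $\sigma>1$, iteration shows that $X$ has the law of $\sum_{j\ge1}\sigma^{-j}(hY_j-m)$, with $Y_j$ independent copies of $Y$. This sum is bounded, contradicting $f_0>0$. If $\sigma\le1$, iterate $|\hat f_0(\sigma t)|=|\hat f_0(t)M(iht)|$. It forces $|\hat f_0|\equiv1$ when $\sigma<1$, and $|M(it)|=1$ near zero when $\sigma=1$. Both are impossible for densities. ∎

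The next lemma finds the order of the critical value. Its lower bound is what leaves room for an alternative to hide.

**Lemma 2**
*For any densities $p$ and $g$,*
$$\mathbb E_p\|f_{n,h}-g\|_1\le3\|p*K_h-g\|_1+\sqrt{\frac{\sup K}{nh}}\int\sqrt g . \tag{7}$$
*Moreover, $cn^{-\beta}\le c_\alpha\le Cn^{-\beta}$ for large $n$.*

*Proof.* Let $w=p*K_h$. Pointwise,

$$\mathbb E_p|f_{n,h}-w|\le\min\Big(2w,\sqrt{w\sup K/(nh)}\Big).$$

The right-hand side is increasing and subadditive in $w$, and $w\le g+|w-g|$. This proves (7).

By invariance, $T_n$ has the same law under every member of $\mathcal F$, so we may sample from $f_0$. Put $\bar h=n^{-1/(2r+1)}$, so that $\bar h^r=(n\bar h)^{-1/2}=n^{-\beta}$. Lemma 1(ii) and (7) give $\mathbb ET_n\le Cn^{-\beta}$. Markov's inequality then gives the upper bound.

For the lower bound we show that $T_n\ge cn^{-\beta}$ with probability tending to one. Let $t_n=n^{-1/2}\log n=o(n^{-\beta})$. By (3) we may work on the event $\|\mu_n-f_0\|_*\le t_n$. Convolution with $K_h$ does not increase $\|\cdot\|_*$. Hence, for $h\ge\bar h$ and $g\in\mathcal F$, lemma 1(iii) gives

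$$\|f_{n,h}-g\|_1\ge\Delta(f_0*K_h)-t_n\ge cn^{-\beta}.$$

For $h\le\bar h$ we have $\|f_{n,h}-f_0\|_*=o(1)$ uniformly. So $\|f_{n,h}-g\|_1\ge c$ unless $g$ belongs to the set $\mathcal G$ of members of $\mathcal F$ with translation in $[-1,1]$ and scale in $[1/2,2]$. The densities in $\mathcal G$ have a common bound $B$. If $h\le1/(4Bn)$, then $f_{n,h}$ vanishes outside a set of measure $1/(2B)$, and its distance from each $g\in\mathcal G$ is at least $1/2$.

There remain $1/(4Bn)\le h\le\bar h$ and $g\in\mathcal G$. For $x\in[0,1]$ let $S=f_{n,h}(x)-\mathbb Ef_{n,h}(x)$. Since $f_0$ is bounded, continuous and positive,

$$\frac c{nh}\le\mathbb ES^2\le\frac C{nh},\qquad\mathbb ES^4\le3(\mathbb ES^2)^2+\frac C{(nh)^3}\le\frac C{(nh)^2}.$$

Hölder's inequality gives $\mathbb E|S|\ge c(nh)^{-1/2}$. Also, $\mathbb E|S+b|\ge\mathbb E|S|/2$ for every constant $b$. Thus $\mathbb E\|f_{n,h}-g\|_1\ge cn^{-\beta}$.

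The quantity $\|f_{n,h}-g\|_1$ is Lipschitz in the parameters of $g\in\mathcal G$. It is also Lipschitz in $\log h$, since $xK(x)$ has bounded variation. The Lipschitz constants depend on neither $n$ nor the sample. Take a grid of mesh $1/n$ in these variables, which has $O(n^3\log n)$ points. Inequality (4) with $t=t_n$ and a union bound finish the proof. ∎

We must also show that every approximate deconvolution of $f_0$ is close to $q_h$, even though $\hat K$ may have zeros. We use a tail bound to interpolate across the zeros, an idea known in density deconvolution (Meister, 2008).

**Lemma 3**
*There is an integer $k\ge1$ such that, for all real $u$ and $0<\eta\le1$,*
$$\max_{|u'-u|\le\eta}|M(iu')|\ge c\Big(\frac\eta{1+|u|}\Big)^k .$$

*Proof.* Let $y_1,\dots,y_N$ be the knots of $K$. Integration by parts writes $\hat K(u)=M(iu)$ as a finite sum $\sum_{l\ge m}u^{-l}P_l(u)$. Here $m\ge1$, each $P_l$ is a linear combination of the functions $e^{iuy_j}$, and $P_m\neq0$.

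The Vandermonde matrix of the knots is invertible, so $\max_{j<N}|P_m^{(j)}(u)|\ge c$ for all $u$. For large $|u|$,

$$\hat K^{(j)}(u)=u^{-m}\big(P_m^{(j)}(u)+O(1/|u|)\big).$$

On a bounded interval the zeros of the entire function $\hat K$ have bounded order. Hence, for some $L$ and all $u$,

$$\max_{j\le L}|\hat K^{(j)}(u)|\ge c(1+|u|)^{-m}.$$

All derivatives of $\hat K$ are bounded by 1. Taylor's formula and the equivalence of norms on polynomials of degree at most $L$ now give, for $0<\eta'\le1$,

$$\max_{|u'-u|\le\eta'}|\hat K(u')|\ge c_0\eta'^L(1+|u|)^{-m}-\eta'^{L+1},$$

with $0<c_0\le1$. Take $\eta'=c_0\eta(1+|u|)^{-m}/2$ and $k=m(L+1)$. ∎

**Lemma 4**
*Let $\theta=1/(4k+2)$. For $h\le1$ and every probability measure $\mu$,*
$$|\Delta(\mu)-Dh^r|\le C\|\mu*K_h-f_0\|_1^\theta+o(h^r),$$
*where the last term does not depend on $\mu$.*

*Proof.* Choose $J\ge r$ with $\theta(J+1)>r$. By lemma 1(i),

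$$\|(\mu-q_h)*K_h\|_1\le\epsilon:=\|\mu*K_h-f_0\|_1+Ch^{J+1}.$$

By lemma 1(ii) it suffices to prove $\|\mu-q_h\|_*\le C\epsilon^\theta$. Both $\sup|q_h|$ and $\int(1+|x|)|q_h|$ are bounded uniformly in $h\le 1$, so we may assume $\epsilon\le1$.

For $A>0$,

$$\mu(|x|>A+1)\le\int_{|x|>A}\mu*K_h\le\epsilon+C/A .$$

Obtain $\mu'$ by moving the mass in $\{|x|>1+1/\epsilon\}$ to the origin. Then $\|\mu-\mu'\|_1\le C\epsilon$, and $\mu'(|x|>A+1)\le C/A$ for every $A$. In particular, $\int|x|^{1/2}d\mu'\le C$. The function $\psi=\hat\mu'-\hat q_h$ therefore satisfies

$$\psi(0)=0,\qquad|\psi(t)-\psi(t')|\le C|t-t'|^{1/2},\qquad|\psi(t)M(iht)|\le C\epsilon .$$

Let $T=\epsilon^{-1/(4k+1)}$ and $|t|\le T$. If $|ht|\le1$, then $|\psi(t)|\le C\epsilon$ by (1). Otherwise $h>1/T$, and lemma 3 with $u=ht$ and $\eta=T^{-3}$ provides $t'$ with $|t'-t|\le T^{-2}$ and $|M(iht')|\ge cT^{-4k}$. In both cases

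$$|\psi(t)|\le C\epsilon T^{4k}+C/T\le C/T .$$

Together with $|\psi(t)|\le C|t|^{1/2}$ and (5), this yields $\|\mu'-q_h\|_*\le C(1+\log T)/T\le C\epsilon^\theta$. ∎

*Proof of theorem 1.* By lemma 2, choose $c_1,c_2$ such that $8c_1n^{-\beta}\le c_\alpha<c_2n^{-\beta}$ for large $n$. Suppose that densities $p_n$ and numbers $h_n$ satisfy

$$\|p_n*K_{h_n}-f_0\|_1<c_1n^{-\beta},\qquad h_n=n^{-o(1)}. \tag{8}$$

Since $\beta<1/2$, inequality (7) gives $\mathbb E_{p_n}\|f_{n,h_n}-f_0\|_1\le c_\alpha/2$ for large $n$. By (4), the rejection probability is at most $\exp(-nc_\alpha^2/8)$. Thus (8) implies (2).

Now suppose that $H(\epsilon)$ does not tend to zero, as happens under (a). Then $\|\nu_j*K_{h_j}-f_0\|_1\to0$ for some probability measures $\nu_j$ and some $h_j$ bounded away from zero. The $h_j$ are bounded above because $\nu_j*K_{h_j}\le\sup K/h_j$. So the $\nu_j$ are tight, and a subsequence gives $\mu*K_h=f_0$ with $h>0$. In particular, $\delta(h)=0$.

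The measure $\mu$ has a finite mean, so $\hat\mu$ is Lipschitz. Also, $\hat f_0$ decays faster than every power. Lemma 3 with $u=ht$ and $\eta=t^{-2}$ then gives $\hat\mu(t)=O(t^{-2})$, so $\mu$ has a density $p$. Lemma 1(iii) and an affine change of variable show that $p\notin\mathcal F$. Applying (8) with constant sequences proves (a).

Under (b), the same argument shows that $H(\epsilon)\to0$. As lemma 1(i) holds for every $J$, we also have $H(\epsilon)=\epsilon^{o(1)}$. By the definition of $H$, we can satisfy (8) with $h_n\sim H(c_1n^{-\beta})$. Lemma 4 then gives $\Delta(p_n)\sim Dh_n^r$.

Finally, suppose that the test accepts. Then $\|\mu_n*K_h-g\|_1<c_2n^{-\beta}$ for some $h$ and some $g\in\mathcal F$. Make the affine change of variable that sends $g$ to $f_0$. It preserves $\Delta(\mu_n)$, and the new smoothing factor is at most $H_n$. For large $n$, lemma 4 gives

$$\Delta(\mu_n)\le(D+o(1))H_n^r+Cn^{-\beta\theta}\le(1+\eta/2)DH_n^r .$$

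If $\Delta(f)\ge(1+\eta)DH_n^r$, acceptance therefore implies $\|\mu_n-f\|_*\ge\eta DH_n^r/2$. Apply (3). ∎

## 3. The deconvolution defect

We now evaluate $\delta(h)$. The upper bounds start from Fourier inversion with a frequency cut-off, as in Stefanski & Carroll (1990). The difficulty is to keep the result non-negative. When $f_0'/f_0$ is bounded, this does not affect the exponent, and only the first real zero of $\hat K$ matters.

**Lemma 5**
*Suppose that $|f_0'|\le Lf_0$ and that $\hat f_0$ has no real zeros. Suppose also that, for some $\tau,\gamma>0$, as $|t|\to\infty$,*
$$|\hat f_0(t)|=e^{-(1+o(1))(\tau|t|)^\gamma},\qquad|\hat f_0'(t)|\le e^{-(1+o(1))(\tau|t|)^\gamma}.$$
*If $\hat K$ has a smallest positive zero $a$, then $\delta(h)>0$ for all $h$, and*
$$-\log\delta(h)\sim(\tau a/h)^\gamma\qquad\text{as }h\to0 .$$

*Proof.* The Fourier transform of $\mu*K_h$ vanishes at $a/h$. Hence $\delta(h)\ge|\hat f_0(a/h)|$, which gives positivity and the lower bound.

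For the upper bound, fix $0<s<a$ and $\omega\in(0,1)$ with $\omega/(1-\omega)>\gamma$. Let $\chi$ be an even function, equal to 1 on $[-s,s]$ and compactly supported in $(-a,a)$, in a Gevrey class of order strictly between 1 and $1/\omega$ (Hörmander, 1990, sections 1.3 and 8.4). As $1/\hat K$ is analytic on $(-a,a)$, the function $\chi/\hat K$ is in the same class. Thus $\chi/\hat K=\hat W$ for a real function $W$ with $\int W=1$ and $|W(y)|\le Ce^{-|y|^\omega}$.

Put $u=f_0*W_h$, where $W_h=h^{-1}W(\cdot/h)$. The function $v=u*K_h-f_0$ has transform $(\chi(ht)-1)\hat f_0(t)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|v\|_1\le C(\|\hat v\|_2+\|\hat v'\|_2)\le e^{-(1+o(1))(\tau s/h)^\gamma}.$$

To bound the negative part of $u$, write

$$u(x)=f_0(x)+\int\big(f_0(x-hy)-f_0(x)\big)W(y)\,dy . \tag{9}$$

For $|y|\le y_h:=(2Lh)^{-1/(1-\omega)}$ we have $Lh|y|\le|y|^\omega/2$, and so

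$$|f_0(x-hy)-f_0(x)|\le Lh|y|e^{|y|^\omega/2}f_0(x).$$

This range contributes at most $Chf_0(x)$ in absolute value. For small $h$ it follows that

$$\int u^-\le2\int_{|y|>y_h}|W|\le C\exp(-ch^{-\omega/(1-\omega)}),$$

which is negligible by the choice of $\omega$. The density $u^+/\int u^+$ gives $\delta(h)\le\|v\|_1+2\int u^-$. Let $s\uparrow a$. ∎

When $\hat K$ has no real zero, the defect can vanish.

**Lemma 6**
*Let $K(x)=\frac32(1-|x|)_+^2$. Suppose that $|f_0'|\le Lf_0$, that $c\le(1+|x|)^bf_0(x)\le C$ for some $b$, and that $\hat f_0$ is smooth away from zero and decays faster than every power, together with all its derivatives. Then $\delta(h)=0$ for all small $h$.*

*Proof.* Here $\hat K(t)=6(t-\sin t)/t^3>0$, and all derivatives of $1/\hat K$ grow at most polynomially. Define $\chi$, $W$ and $u$ as above, with any compact support for $\chi$. For $h\le1$,

$$|f_0(x-hy)-f_0(x)|\le Ch|y|(1+|y|)^bf_0(x),$$

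so (9) gives $u\ge f_0/2$ for small $h$.

Let $w$ have transform $(1-\chi(ht))\hat f_0(t)/\hat K(ht)$. This transform and each of its derivatives tend to zero in $L_1$ as $h\to0$. Hence $\sup_x(1+|x|)^b|w(x)|\to0$. So $u+w$ is a density for small $h$, and $(u+w)*K_h=f_0$. ∎

For the normal density the complex zeros also matter. Define

$$\rho=\min\{|\operatorname{Re}z|+|\operatorname{Im}z|:\ M(z)=0\}.$$

Zeros exist, because a zero-free entire function of exponential type is an exponential and $Y$ is not constant. By (1), $\rho>1$.

**Lemma 7**
*If $f_0=\varphi$, then $\delta(h)>0$ for all $h$, and for small $h$,*
$$c\,e^{-\rho^2/2h^2}\le\delta(h)\le h^{-C}e^{-\rho^2/2h^2}.$$

The lower bound uses Sapogov's device of truncating before taking Laplace transforms. The upper bound uses a saddle-point estimate of the kind familiar in mod-Gaussian convergence (Féray *et al.*, 2016). For the role of zero-free regions in normal approximation, see also Michelen & Sahasrabudhe (2019).

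*Proof.* Let $\zeta$ be a zero attaining $\rho$. Put $b=|\operatorname{Re}\zeta|$, $d=|\operatorname{Im}\zeta|>1$ and $A=\rho/h$. Given $\mu$, let $\epsilon=\|\mu*K_h-\varphi\|_1$, and let $w$ be the convolution of $K_h$ with the restriction of $\mu$ to $[-A-h,A+h]$.

Then $\int e^{\zeta x/h}w(x)\,dx=0$. Also $0\le w\le\mu*K_h$, with $w=\mu*K_h$ on $[-A,A]$ and $w=0$ for $|x|>A+2h$. Consequently,

$$|\varphi-w|\le|\varphi-\mu*K_h|\,\mathbb I\{|x|\le A+2h\}+\varphi\,\mathbb I\{|x|>A\}.$$

With $Z$ standard normal, we obtain

$$e^{(b^2-d^2)/2h^2}=\Big|\int e^{\zeta x/h}(\varphi-w)\Big|\le\epsilon\,e^{b\rho/h^2+2b}+e^{(b^2-d^2)/2h^2}\,\mathbb E\,e^{-d|Z|/h}.$$

Since $b^2-d^2-2b\rho=-\rho^2$, this gives

$$\epsilon\ge e^{-2b}\big(1-\mathbb E\,e^{-d|Z|/h}\big)e^{-\rho^2/2h^2}.$$

Positivity and the lower bound follow.

For the upper bound, let $s=\rho-h^2>1$ and define the bounded real function

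$$u(x)=\frac1{2\pi}\int_{|t|\le s/h}\frac{e^{-t^2/2-itx}}{M(iht)}\,dt .$$

Convolution with $K_h$ cancels the denominator, so $\sup|u*K_h-\varphi|\le e^{-s^2/2h^2}$. Substituting $z=iht$ and $\xi=hx$ gives

$$\frac{u(x)}{\varphi(x)}=\frac1{ih\sqrt{2\pi}}\int_{-is}^{is}\frac{e^{(z-\xi)^2/2h^2}}{M(z)}\,dz . \tag{10}$$

Consider the star-shaped set

$$\Omega=\{|\operatorname{Re}z|+|\operatorname{Im}z|\le s\}\cup\{|\operatorname{Re}z|\le\rho,\ |\operatorname{Im}z|\le1\}.$$

Its first part is at distance at least $h^2/\sqrt2$ from the zeros of $M$, and (1) applies on its second part. Thus $|M|\ge ch^{2m}$ on $\Omega$, where $m$ counts the zeros in $|z|\le2\rho$ with multiplicity.

Put $A'=s/h-4\rho(m+1)h\log(1/h)$. Let $|x|\le A'$ and $\xi'=\xi(1-1/s)$. Deform the path in (10), inside $\Omega$, to the polygon with successive vertices

$$-is,\quad\xi'-i,\quad\xi-i,\quad\xi+i,\quad\xi'+i,\quad is .$$

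On the four outer segments, $|\operatorname{Im}z|\ge1$ and $|\operatorname{Re}z-\xi|\le|\xi||\operatorname{Im}z|/s$. There

$$\operatorname{Re}\,(z-\xi)^2\le-(1-\xi^2/s^2)\le-(1-|\xi|/s)\le-4(m+1)h^2\log(1/h).$$

These segments contribute $O(h^{-1}h^{-2m}h^{2m+2})=O(h)$. The middle segment contributes

$$\frac1{h\sqrt{2\pi}}\int_{-1}^1\frac{e^{-y^2/2h^2}}{M(\xi+iy)}\,dy=\frac1{M(\xi)}+O(h).$$

Both estimates are uniform in $|x|\le A'$, and $e^{-\rho}\le M(\xi)\le e^\rho$. So $0\le u\le C\varphi$ on $[-A',A']$ for small $h$.

Let $v=u\,\mathbb I\{|x|\le A'\}$. Then $v*K_h=u*K_h$ for $|x|\le A'-h$, and therefore

$$\|v*K_h-\varphi\|_1\le2A'e^{-s^2/2h^2}+Ce^{-(A'-2h)^2/2}\le h^{-C}e^{-\rho^2/2h^2}.$$

Normalizing $v$ to a density at most doubles this error. ∎

## 4. Applications

We now combine section 3 with corollary 1.

### 4.1. Logistic, Student and stable hypotheses

The following densities are regular and satisfy the conditions on $f_0$ in lemma 5.

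* The logistic density has $\hat f_0(t)=\pi t/\sinh\pi t$, so $(\tau,\gamma)=(\pi,1)$.
* Student's density with $\nu>1$ degrees of freedom has $(\tau,\gamma)=(\sqrt\nu,1)$. Its transform is a multiple of $|t|^{\nu/2}$ times the modified Bessel function of the second kind of order $\nu/2$ at $\sqrt\nu|t|$.
* The stable density with $\hat f_0(t)=e^{-|t|^\gamma}$, $1<\gamma<2$, has $\tau=1$. It is of exact order $|x|^{-1-\gamma}$ at infinity, and its derivatives are $O(|x|^{-1-\gamma})$ (Zolotarev, 1986).

The last two also satisfy the conditions of lemma 6.

**Corollary 2**
*Let $\mathcal F$ consist of one of these densities, or be its translation/scale class. If $\hat K$ has a smallest positive zero $a$, the test is consistent and*
$$R_n\sim D\,\tau^2a^2\Big(\frac5{2\log n}\Big)^{2/\gamma}.$$
*If instead $K(x)=\frac32(1-|x|)_+^2$ and $f_0$ is Student or stable, the power tends to zero at a fixed alternative.*

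*Proof.* In the first case, lemma 5 and theorem 1 give $H(\epsilon)\to0$, and hence $H(\epsilon)\sim\tau a(\log(1/\epsilon))^{-1/\gamma}$. Apply corollary 1 with $r=2$ and $\beta=2/5$. The second statement follows from lemma 6 and theorem 1(a). ∎

### 4.2. Normal hypotheses

**Corollary 3**
*Let $\mathcal F$ be $\{\varphi\}$ or the class of all normal densities. The test is consistent, and*
$$R_n\sim D\Big(\frac{(2r+1)\rho^2}{2r\log n}\Big)^{r/2}.$$
*Furthermore, for each $\sigma\in(0,1)$ there are location mixtures $p_n$ of normal densities with variance $\sigma^2$ that satisfy* (2) *and have $\Delta(p_n)\sim(1-\sigma^2)^{r/2}R_n$.*

*Proof.* Lemma 7 and theorem 1 give $H(\epsilon)\sim\rho/\sqrt{2\log(1/\epsilon)}$, and corollary 1 gives the radius.

Take a pair satisfying (8) with $h_n\sim H(c_1n^{-\beta})$, and let $X$ have the density of that pair. Replace $X$ by $\sqrt{1-\sigma^2}X+\sigma Z$, with $Z$ standard normal and independent of $X$, and replace $h_n$ by $\sqrt{1-\sigma^2}\,h_n$. This operation fixes $\varphi$ and does not increase $L_1$ distances, so (8) is preserved. Lemma 4 gives the distance. ∎

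Each derivative of these mixtures is bounded, in $L_1$ and in the supremum norm, uniformly in $n$. The $L_1$ separation rate of the test is therefore at best logarithmic over any sufficiently large Hölder or Sobolev ball, however high its order.

In their simulations, Cao & Lugosi confine the mean and variance to compact intervals. If the reduced class contains $\varphi$, this can only increase $c_\alpha$. The same alternatives then go undetected, since the proof of (2) uses only $g=\varphi$.

### 4.3. Restricted smoothing factors

The consistency result of Cao & Lugosi restricts $h$ to an interval whose upper end $b_n$ may tend to zero arbitrarily slowly. Consider a simple hypothesis and such an interval containing $n^{-1/5}$. Lemma 2 remains valid, because restriction can only increase $T_n$ and the upper bound uses only $h=n^{-1/5}$.

If $b_n=n^{-o(1)}$, lemma 1(i) allows us to satisfy (8) with $h_n\le b_n$. The radius is then still $n^{-o(1)}$.

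On the other hand, convolution with $K_h$ moves mass by at most $h$. Acceptance thus implies $\|\mu_n-f_0\|_*\le c_\alpha+b_n\sup f_0$, and (3) gives $R_n=O(b_n)$. A polynomially small upper end therefore restores a polynomially small radius.

## 5. Numerical values

For the standard normal density, corollary 3 becomes

$$R_n\sim\frac{L_1}{\log n},\qquad L_1=\frac{5\kappa_2\rho^2}{8\sqrt{2\pi e}} .$$

For the normal class and a symmetric kernel with $\kappa_4\neq0$, it becomes

$$R_n\sim\frac{L_2}{(\log n)^2},\qquad L_2=\frac{27}{512}|\kappa_4|\rho^4\,\min_b\,\sup_x|x^3-bx|\varphi(x),$$

where the minimum is approximately $0.256$.

The transforms $\hat K$ of the kernels in Table 1 have only real zeros. For the triangular kernel these are the non-zero multiples of $2\pi$. For the others they are the non-zero zeros of the Bessel functions $J_{1/2}$, $J_{3/2}$ and $J_{5/2}$. Thus $\rho=a$ in each case.

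Table 1. *Constants in the detection radius for normal hypotheses*

| Kernel | $\kappa_2$ | $\kappa_4$ | $\rho$ | $L_1$ | $L_2$ |
|---|---|---|---|---|---|
| Uniform | 1/3 | −2/15 | $\pi$ | 0.50 | 0.18 |
| Epanechnikov | 1/5 | −6/175 | 4.493 | 0.61 | 0.19 |
| Biweight | 1/7 | −2/147 | 5.763 | 0.72 | 0.20 |
| Triangular | 1/6 | −1/60 | $2\pi$ | 1.00 | 0.35 |

These are asymptotic constants, and we make no claim about their accuracy in small samples. For the Epanechnikov kernel at $n=10^6$, the two leading terms are about $0.044$ and $0.001$, while $n^{-1/2}=0.001$.
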